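# Equilibrium Problems with Equilibrium Constraints via Dimensions of Multiplier Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional multiobjective problems with equilibrium constraints $0\in q(x,y)+Q(x,y)$, where the objective and $q$ are locally Lipschitzian, while the ordering set and the graph of $Q$ are locally closed. Mordukhovich's necessary conditions for these problems involve the coderivative of $Q$ twice, in the qualification condition and in the multiplier rule. We show that in both places it can be replaced by a subset defined through the local Hausdorff dimension of the normal cone. The smaller the dimension of the set of weakly stationary multipliers, the smaller this subset. No assumption is added, and the refined rule also holds under calmness. If the constraint splits into semialgebraic blocks, the multiplier can be chosen to be a Fréchet normal in all blocks outside an exceptional set, which obeys a sharp condition of Hall type. With strictly differentiable data, $d$ objectives and a surjective parameter Jacobian, there are at most $d-1$ exceptional blocks. The necessary conditions also hold for closed preference relations.

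**Keywords:** Equilibrium Problems with Equilibrium Constraints, Multiobjective Optimization, Necessary Optimality Conditions, Coderivatives, Hausdorff Dimension.

## 1 Introduction

In many hierarchical models several leaders choose a parameter $x$, and their followers respond with an equilibrium $y$. Such *Equilibrium Problems with Equilibrium Constraints* (EPECs) can be approached by optimizing a vector function $f$ of $u=(x,y)$, with values in $\mathbb R^d$, subject to
$$0\in q(u)+Q(u).\tag{1.1}$$

The basic necessary conditions are due to Mordukhovich [17, Theorem 3.3]. Let $\bar u$ be locally optimal with respect to an ordering set $\Theta$, and put $\bar p:=-q(\bar u)$. Let $f$ and $q$ be Lipschitz continuous around $\bar u$, and let $\Theta$ and $\operatorname{gph}Q$ be locally closed. If
$$0\in\partial\langle p^*,q\rangle(\bar u)+D^*Q(\bar u,\bar p)(p^*)\ \Longrightarrow\ p^*=0,\tag{1.2}$$
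then there are $z^*\in N(0;\Theta)\setminus\{0\}$ and $p^*$ with
$$0\in\partial\langle z^*,f\rangle(\bar u)+\partial\langle p^*,q\rangle(\bar u)+D^*Q(\bar u,\bar p)(p^*).\tag{1.3}$$

Rules of this kind, now called M-stationarity conditions, have been extended to infinite dimensions and to set-valued objectives [2, 18]. In various settings (1.2) has been relaxed to calmness [25], directional subregularity [10, 15], or asymptotic regularity [16]. The directional results also attach a multiplier to each critical direction.

The coderivative in (1.3) collects limits of Fréchet normals from all nearby points of the graph. One would prefer a Fréchet normal at the reference point itself, which is known as strong stationarity. For smooth scalar problems this is available under nondegeneracy assumptions [9, 24], and several refinements of M-stationarity hold without them [3, 11, 12, 13, 14]. The closest to our work is Gfrerer's strong M-stationarity [11] for smooth scalar problems with complementarity constraints. When the working set required there exists, it bounds the number of indices violating strong stationarity by the rank defect of the active gradients. That result rests on smoothness and polyhedrality.

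We establish a dimension principle that needs neither of these properties. Call a multiplier *weak* if it solves the stationarity equation, whether or not it belongs to the normal cone of the constraint.

- Theorem 3.4 shows, in the full generality of [17, Theorem 3.3], that $D^*Q$ can be replaced in both (1.2) and (1.3) by a part $D_k^*Q$ of it. Here $k$ is the dimension of a set of normalized weak multipliers. The refined rule also holds under calmness. For polyhedral variational inequalities, $D_k^*Q$ increases from the Fréchet coderivative at $k=0$ to $D^*Q$.
- Theorem 4.1 treats constraints that split into semialgebraic blocks, which may be nonpolyhedral and nonmonotone. The other data remain merely Lipschitzian or closed. It produces a limiting multiplier that is a Fréchet normal outside an exceptional set of blocks, and any $j$ exceptional blocks carry weak multipliers of positive $j$-dimensional measure. An approximate version uses covering numbers instead of dimension.
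- Examples 4.3–4.5 show that the dimension bounds are sharp and that semialgebraicity cannot be omitted. They also show that normal multipliers can be obtained when calmness, asymptotic regularity and the Abadie condition all fail.

The proofs rest on a shifted multiplier rule (Theorem 3.2): optimality forces the weak multipliers to meet the normal cone even after translation by any Fréchet normal. We derive this rule by the usual penalization technique and then choose a generic translation. Generic linear perturbations and the small dimension of semialgebraic subdifferential graphs are used in [7] to study typical problems. Here they give information on every given problem. The bound on exceptional blocks recalls the Shapley–Folkman estimates of duality gaps [1].

Section 2 collects the tools and defines $D_k^*Q$. Sections 3 and 4 treat generalized order optimality under general and separable constraints, respectively. Section 5 deals with closed preferences.

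All spaces are finite-dimensional. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $K^\circ$ for the polar of a cone $K$, and $\iota_D$ for the indicator function of $D$. Hausdorff measure, Hausdorff dimension and upper box dimension are denoted by $\mathcal H^s$, $\dim_H$ and $\overline{\dim}_B$.

## 2 Generalized Differentiation and Dimension

Let $\varphi$ be lower semicontinuous and finite at $\bar w$. Its *Fréchet subdifferential* $\widehat\partial\varphi(\bar w)$ consists of all $c$ with
$$\varphi(w)\ge\varphi(\bar w)+\langle c,w-\bar w\rangle+o(\|w-\bar w\|).$$
Its *limiting subdifferential* $\partial\varphi(\bar w)$ consists of the limits of $c_j\in\widehat\partial\varphi(w_j)$ with $w_j\to\bar w$ and $\varphi(w_j)\to\varphi(\bar w)$.

For $\varphi=\iota_D$ these sets are the normal cones $\widehat N(\bar w;D)$ and $N(\bar w;D)$. The first is the polar of the contingent cone $T(\bar w;D)$. The *coderivative* of $Q$ is
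$$D^*Q(\bar u,\bar p)(p^*):=\{u^*\mid (u^*,-p^*)\in N((\bar u,\bar p);\operatorname{gph}Q)\}.$$

We use three rules from [22, Chapter 10]. The subdifferential of a sum of functions of separate variables is the product of their subdifferentials. If $\psi$, $h$ and $F$ are locally Lipschitzian, then
$$\partial(\varphi+\psi)(w)\subset\partial\varphi(w)+\partial\psi(w),\qquad
\partial(h\circ F)(u)\subset\bigcup_{\kappa\in\partial h(F(u))}\partial\langle\kappa,F\rangle(u).\tag{2.1}$$
The sum rule implies that $(\kappa,u)\mapsto\partial\langle\kappa,F\rangle(u)$ has a closed graph.

Lipschitzian mappings increase neither $\dim_H$ nor $\overline{\dim}_B$. For nonempty $A$ and nonempty bounded $P$, the product formula [8, Chapter 7] gives
$$\dim_H(A-P)\le\dim_H(A\times P)\le\dim_HA+\overline{\dim}_BP.\tag{2.2}$$

**Definition 2.1 (normals and coderivatives of order $k$).** *Let $k\ge0$. The set $N_k(\bar w;D)$ consists of those $v\in N(\bar w;D)$ for which*
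$$\dim_H\big(N(\bar w;D)\cap O\big)\ge\dim\widehat N(\bar w;D)-k\quad\text{for every neighborhood $O$ of $v$}.$$
*The coderivative $D_k^*Q$ is defined like $D^*Q$, with $N_k$ in place of $N$.*

The set $N_k$ is a closed cone, it grows with $k$, and $\widehat N\subset N_k\subset N$. It equals $N$ when $k\ge\dim\widehat N$.

**Example 2.2 (polyhedral variational inequalities).** *Let $Q(y)=N(y;\Gamma)$ for a convex polyhedron $\Gamma\subset\mathbb R^m$, let $\bar p\in Q(\bar y)$, and put $K:=T(\bar y;\Gamma)\cap\bar p^\perp$. Then $N_k((\bar y,\bar p);\operatorname{gph}Q)$ is the union of the cones $(F_1-F_2)^\circ\times(F_1-F_2)$ over the faces $F_2\subset F_1$ of $K$ with*
$$\dim F_1-\dim F_2\ge\dim K-\dim(K\cap-K)-k.$$

**Proof.** By [6], the limiting normal cone is the union over all pairs of faces $F_2\subset F_1$, and the Fréchet normal cone is $K^\circ\times K$. The piece given by $(F_1,F_2)$ has dimension $m+\dim F_1-\dim F_2$. The local dimension of a finite union of closed convex sets at a point is the largest dimension of a piece containing that point. $\square$

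For $K=\mathbb R^m_+$, only $\sum_{j\le k}2^j\binom mj$ of the $3^m$ pieces remain.

**Lemma 2.3 (irregular subgradients are rare).** *Let $D$ be a closed semialgebraic subset of a Euclidean space $E$, and let $\bar w\in D$. Put*
$$\varphi:=\|\cdot-\bar w\|+\iota_D,\qquad A:=\partial\varphi(\bar w)\setminus\widehat\partial\varphi(\bar w).$$
*There is $C=C(D,\bar w)\ge1$ such that, for $c$ uniformly distributed in $\mathbb B$,*
$$\operatorname{Prob}\{\operatorname{dist}(a+c;A)\le\eta\}\le C\eta\quad\text{for all }a\in E,\ \eta>0.$$

**Proof.** We first argue as in [7], using the standard facts on semialgebraic sets from [4, Chapter 2]. The set $G:=\operatorname{gph}\widehat\partial\varphi$ is semialgebraic. Partition $D\setminus\{\bar w\}$ into finitely many smooth semialgebraic manifolds. At a point $w$ of such a manifold $M$,
$$\widehat\partial\varphi(w)\subset\frac{w-\bar w}{\|w-\bar w\|}+T(w;M)^\perp.$$
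Hence $\dim G\le\dim E$.

The set $\{\bar w\}\times A$ is the fiber of $\operatorname{cl}G\setminus G$ over $\bar w$, and $\dim(\operatorname{cl}G\setminus G)<\dim G$. Thus $A$ lies in the zero set $Y$ of a nonzero polynomial.

By Wongkew's theorem [23], for $\eta\le1$ the $\eta$-neighborhood of $Y\cap(a+2\mathbb B)$ has volume at most $C'\eta$, where $C'$ depends only on $\dim E$ and the degree of the polynomial. This proves the estimate for $\eta\le1$. For $\eta>1$ it is trivial. $\square$

## 3 Refined Conditions for EPECs via Generalized Order Optimality

We first write the constraint in the abstract form
$$u\in\Omega:=\{u\mid\Phi(u)\in D\},\qquad D\subset E.\tag{3.1}$$
System (1.1) corresponds to $\Phi(u)=(u,-q(u))$ and $D=\operatorname{gph}Q$. Conversely, (3.1) is the case $q=-\Phi$, $Q\equiv D$ of (1.1).

Throughout, $\bar u\in\Omega$, the mappings $f$ and $\Phi$ are Lipschitz continuous around $\bar u$, and $D$ is locally closed around $\bar w:=\Phi(\bar u)$. The ordering set $\Theta\subset\mathbb R^d$ is locally closed around $0\in\Theta$. After intersecting them with small closed balls, we may assume that $D$ and $\Theta$ are closed. The constraint is *calm* at $\bar u$ if, for some $\mu>0$,
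$$\operatorname{dist}(u;\Omega)\le\mu\operatorname{dist}(\Phi(u);D)\quad\text{for all $u$ near $\bar u$}.\tag{3.2}$$

**Definition 3.1 (generalized order optimality [17]).** *The point $\bar u$ is locally $(f,\Theta)$-optimal subject to (3.1) if there are a neighborhood $O$ of $\bar u$ and vectors $z_j\to0$ with $f(u)-f(\bar u)\notin\Theta-z_j$ for all $u\in\Omega\cap O$ and all $j$.*

Our necessary conditions use optimality only through the following property of the closed cone $Z:=N(0;\Theta)$. Compare the extremality of moving sets and of families of sets in [5, 19].

**(S)** *There are a neighborhood $O$ of $\bar u$ and closed sets $\Theta_j$ with $f(\Omega\cap O)\cap\Theta_j=\emptyset$ and $\operatorname{dist}(f(\bar u);\Theta_j)\to0$. Moreover, if $\theta_j\to f(\bar u)$, $\theta_j\in\Theta_j$ and $z_j^*\in N(\theta_j;\Theta_j)$, then all cluster points of $\{z_j^*\}$ lie in $Z$.*

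Under Definition 3.1 this holds with $\Theta_j:=f(\bar u)+\Theta-z_j$.

For $\sigma\in\{0,1\}$, define the closed set of normalized *weak multipliers*
$$\mathcal W_\sigma:=\Big\{(z^*,v)\in Z\times E\ \Big|\ 0\in\partial\big(\langle z^*,f\rangle+\langle v,\Phi\rangle\big)(\bar u),\ \ \|z^*\|_1+\sigma\|v\|=1\Big\}.$$
It does not depend on $D$. We call $\sigma$ *admissible* if $\sigma=1$, or if $\sigma=0$ and (3.2) holds. Thus $\sigma=1$ gives the Fritz John form and $\sigma=0$ the normal form.

**Theorem 3.2 (shifted multiplier rule).** *Let $\bar u$ be locally $(f,\Theta)$-optimal subject to (3.1), and let $\sigma$ be admissible. Let $\rho\colon E\to\mathbb R$ be Lipschitz continuous, and put $\varphi:=\rho+\iota_D$. Then for every $c\in\widehat\partial\varphi(\bar w)$ and every $t>0$ there is $(z^*,v)\in\mathcal W_\sigma$ with*
$$c+tv\in\partial\varphi(\bar w).\tag{3.3}$$
*These multipliers can be chosen in a bounded set when $t\ge1$ and $c$ ranges over a bounded set.*

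**Proof.** Let $\ell$ be a common Lipschitz constant of $\rho$ and, near $\bar u$, of $f$ and $\Phi$. Fix $\varepsilon\in(0,1]$ and put
$$g(w):=\varphi(w)-\varphi(\bar w)-\langle c,w-\bar w\rangle+\varepsilon\|w-\bar w\|.$$
Since $c\in\widehat\partial\varphi(\bar w)$, we have $g(w)\ge\frac\varepsilon2\|w-\bar w\|$ on a closed ball $B'$ around $\bar w$. Choose a closed ball $B\subset O$ around $\bar u$ with $\Phi(B)\subset B'$. Take it so small that the Lipschitz estimates, and (3.2) if $\sigma=0$, hold on $B$.

Define a norm on $\mathbb R^d\times E$ by
$$h(z,w):=\begin{cases}t\max\{\|z\|_\infty,\|w\|\},&\sigma=1,\\ t\|z\|_\infty+\Lambda\|w\|,&\sigma=0,\end{cases}$$
where $\Lambda:=(t\ell+1)\mu+(\ell+\|c\|+1)(1+\ell\mu)$. Consider
$$\Psi(u,w,\theta):=h\big(f(u)-\theta,\Phi(u)-w\big)+g(w)+\varepsilon\|u-\bar u\|.$$
Minimize $\Psi$ over $B\times B'\times\Theta_j$, with the additional restriction $w=\Phi(u)$ if $\sigma=0$. A minimizer $(u_j,w_j,\theta_j)$ exists, because $\Psi$ is lower semicontinuous and coercive in $\theta$. Taking $u=\bar u$ and $w=\bar w$ shows that the minimum is at most $t\operatorname{dist}(f(\bar u);\Theta_j)$. Therefore
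$$w_j\in D,\qquad (u_j,w_j,\theta_j)\to(\bar u,\bar w,f(\bar u)).$$

For large $j$, this triple minimizes $\Psi$ locally under the sole constraint $\theta\in\Theta_j$. This is clear if $\sigma=1$. If $\sigma=0$, take a nearby triple $(u,w,\theta)$ with $w\in D$ and $\theta\in\Theta_j$, and let $u'$ be a point of $\Omega$ nearest to $u$. Since $\|u-u'\|\le\|u-u_j\|$, we have $u'\in B$. By (3.2),
$$\|u-u'\|\le\mu\|\Phi(u)-w\|,\qquad\|\Phi(u')-w\|\le(1+\ell\mu)\|\Phi(u)-w\|.$$
On $D$ the function $g$ has Lipschitz constant $\ell+\|c\|+1$. The choice of $\Lambda$ thus gives
$$\Psi(u,w,\theta)\ge\Psi(u',\Phi(u'),\theta)\ge\Psi(u_j,w_j,\theta_j).$$

Now apply the Fermat rule and (2.1). We obtain a subgradient $t(z_j^*,v_j)$ of $h$ at the residual $(f(u_j)-\theta_j,\Phi(u_j)-w_j)$ such that
$$0\in t\,\partial\big(\langle z_j^*,f\rangle+\langle v_j,\Phi\rangle\big)(u_j)+\varepsilon\mathbb B,$$
$$c+tv_j\in\partial\varphi(w_j)+\varepsilon\mathbb B,\qquad z_j^*\in N(\theta_j;\Theta_j).$$

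The residual is nonzero by (S). If $\sigma=1$, this yields $\|z_j^*\|_1+\|v_j\|=1$. If $\sigma=0$, the second component of the residual vanishes, so the first does not. Then $\|z_j^*\|_1=1$ and $\|v_j\|\le\Lambda/t$.

In both cases the multipliers are bounded independently of $j$ and $\varepsilon$, and $\varphi(w_j)\to\varphi(\bar w)$. Pass to the limit along subsequences, first as $j\to\infty$ and then as $\varepsilon\downarrow0$. Using (S), we get $(z^*,v)\in\mathcal W_\sigma$ satisfying (3.3). The last assertion follows from the formula for $\Lambda$. $\square$

For $\rho=0$ and $c=0$ this is the usual multiplier rule. The other shifts carry more information, even for $\rho=0$.

**Remark 3.3 (shifts exclude descent directions).** M-stationary points may have first-order descent directions. Consider $D=\operatorname{gph}N(\cdot;K)$ for any closed convex cone $K$, with $\bar w=0$ and $\Theta=\mathbb R^d_-$. Let $f$ and $\Phi$ be strictly differentiable at $\bar u$, with $\nabla\Phi(\bar u)$ surjective. Then the conclusion of Theorem 3.2 for $\rho=0$ and $\sigma=0$ rules out such directions.

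Indeed, let $\nabla\Phi(\bar u)\xi=(a,b)\in D$, and take $c:=(b,a)\in K^\circ\times K=\widehat N(0;D)$. The two components of a limiting normal to a maximal monotone graph have a nonpositive inner product [20, Theorem 2.1]. So (3.3) with $v=(v',v'')$ gives $\langle b+tv',a+tv''\rangle\le0$. Here $\langle a,b\rangle=0$ and $\mathcal W_0$ is compact. Dividing by $t\downarrow0$, we find $(z^*,v)\in\mathcal W_0$ with
$$\langle z^*,\nabla f(\bar u)\xi\rangle=-\langle v,(a,b)\rangle\ge0.$$
Hence the components of $\nabla f(\bar u)\xi$ cannot all be negative.

We now return to (1.1), with $\Phi(u)=(u,-q(u))$ and $D=\operatorname{gph}Q$. For $v=(u^*,-p^*)$, the stationarity equation in the definition of $\mathcal W_\sigma$ reads
$$0\in\partial\big(\langle z^*,f\rangle+\langle p^*,q\rangle\big)(\bar u)+u^*.$$
Let $L$ be the linear hull of $N((\bar u,\bar p);\operatorname{gph}Q)$.

**Theorem 3.4 (generalized order optimality via coderivatives of order $k$).** *Let $\bar u$ be locally $(f,\Theta)$-optimal subject to (1.1). Let $f$ and $q$ be Lipschitz continuous around $\bar u$, and let $\Theta$ and $\operatorname{gph}Q$ be locally closed around $0$ and $(\bar u,\bar p)$. Take*
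$$k\ge\overline{\dim}_B\{(z^*,v)\in\mathcal W_1\mid v\in L\},$$
*and assume one of the following conditions:*

*(a) the inclusion $0\in\partial\langle p^*,q\rangle(\bar u)+D_k^*Q(\bar u,\bar p)(p^*)$ holds only for $p^*=0$;*

*(b) there is $\mu'>0$ with $\operatorname{dist}(u;\Omega)\le\mu'\operatorname{dist}(0;q(u)+Q(u))$ for all $u$ near $\bar u$.*

*Then there are $z^*\in N(0;\Theta)\setminus\{0\}$ and $p^*$ such that*
$$0\in\partial\big(\langle z^*,f\rangle+\langle p^*,q\rangle\big)(\bar u)+D_k^*Q(\bar u,\bar p)(p^*).\tag{3.4}$$

**Proof.** In case (a) take $\sigma=1$, and in case (b) take $\sigma=0$. To see that the latter is admissible, let $(u',p')\in D$ be nearest to $\Phi(u)$. For $u$ near $\bar u$,
$$\operatorname{dist}(u;\Omega)\le\|u-u'\|+\mu'\|q(u')+p'\|\le(1+\mu'+\mu'\ell)\operatorname{dist}(\Phi(u);D),$$
where $\ell$ is a Lipschitz constant of $q$.

Write $\widehat N$, $N_k$ and $N$ for the cones at $\bar w$. Apply Theorem 3.2 with $\rho=0$. For each $c\in\widehat N\cap\mathbb B$ and each integer $t\ge1$ it gives $(z^*,v)\in\mathcal W_\sigma$ with
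$$c+tv\in N,\qquad\|v\|\le\Lambda_0,\tag{3.5}$$
where $\Lambda_0$ does not depend on $c$ and $t$. Since $c\in L$, the vector $v$ belongs to
$$P:=\{v\in L\mid\|v\|\le\Lambda_0,\ (z^*,v)\in\mathcal W_\sigma\text{ for some }z^*\}.$$
This set is a Lipschitzian image of a subset of $\mathcal W_1\cap(\mathbb R^d\times L)$. For $\sigma=1$ use the projection. For $\sigma=0$ use $(z^*,v)\mapsto v/\|z^*\|_1$ on the part where $\|z^*\|_1\ge(1+\Lambda_0)^{-1}$. Hence $\overline{\dim}_BP\le k$.

We claim that $c$ can be chosen so that (3.5) holds with $N_k$ in place of $N$ for all $t$. Put $s:=\dim\widehat N$. If $s\le k$, then $N_k=N$ and any $c$ will do.

Suppose $s>k$. By Definition 2.1 and the Lindelöf property, $N\setminus N_k$ is covered by countably many sets $A_l$ with $\dim_HA_l<s-k$. By (2.2), each set $A_l-tP$ is $\mathcal H^s$-null. Since $\mathcal H^s(\widehat N\cap\mathbb B)>0$, some $c\in\widehat N\cap\mathbb B$ lies outside these countably many sets. This proves the claim.

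The corresponding multipliers $(z_t^*,v_t)$ are bounded and satisfy $v_t+c/t\in N_k$. A cluster point as $t\to\infty$ is a pair $(z^*,v)\in\mathcal W_\sigma$ with $v=(u^*,-p^*)\in N_k$. This gives (3.4).

It remains to show that $z^*\ne0$. In case (b) we have $\|z^*\|_1=1$. In case (a), $z^*=0$ would imply $p^*=0$ and then $u^*=0$, contrary to the normalization. $\square$

Since $D_k^*Q\subset D^*Q$, condition (a) follows from (1.2). By the sum rule, (3.4) implies (1.3). Thus Theorem 3.4 contains [17, Theorem 3.3].

If $f$ and $q$ are strictly differentiable at $\bar u$, the set defining $k$ lies in the unit sphere of a normed space of dimension at most $d+\nu$, where
$$\nu:=\dim\{p^*\mid(\nabla q(\bar u)^*p^*,p^*)\in L\}.$$
So one may take $k=d-1+\nu$. If in addition $Q$ does not depend on $x$ and $\nabla_xq(\bar u)$ is surjective, then $\nu=0$. For two objectives and $m$ biactive complementarity constraints of this kind, Example 2.2 leaves $2m+1$ of the $3^m$ pieces of the normal cone.

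## 4 Refined Conditions for EPECs with Separable Constraints

The cones $N_k$ give little when the Fréchet normal cone is small. For constraints that split into blocks, such as the equilibrium laws of individual followers, a suitable function $\rho$ in Theorem 3.2 removes this limitation. Let
$$E=E_0\times E_1\times\dots\times E_r,\qquad D=D_0\times D_1\times\dots\times D_r,\tag{4.1}$$
where $D_0$ is any closed set and $D_1,\dots,D_r$ are closed and semialgebraic. The data $f$, $\Phi$ and $\Theta$ need be neither separable nor semialgebraic.

Write $N_i:=N(\bar w_i;D_i)$. For $i\ge1$, the *defect* of $v_i\in E_i$ is
$$\operatorname{def}_i(v_i):=\max\{\langle v_i,e\rangle\mid e\in T(\bar w_i;D_i),\ \|e\|\le1\}.$$
It is continuous in $v_i$ and vanishes exactly on $\widehat N(\bar w_i;D_i)$. We call block $i$ *irregular* for $v$ if its defect is positive. Put
$$V:=\{v\mid v_0\in N_0,\ (z^*,v)\in\mathcal W_\sigma\text{ for some }z^*\}.$$
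For nonempty $J\subset\{1,\dots,r\}$, let $V_J$ be the projection of $V$ to $\prod_{i\in J}E_i$. Balls in this product refer to the norm $\max_{i\in J}\|v_i\|$. Finally, let $C:=\max_{i\ge1}C(D_i,\bar w_i)$, with the constants of Lemma 2.3.

**Theorem 4.1 (Fréchet multipliers outside few blocks).** *Let $\bar u$ be locally $(f,\Theta)$-optimal subject to (3.1), where $f$ and $\Phi$ are Lipschitz continuous around $\bar u$ and $D$ is as in (4.1). Let $\sigma$ be admissible.*

*(i) There is $(z^*,v)\in\mathcal W_\sigma$ with $v\in N(\bar w;D)$ whose set $I$ of irregular blocks satisfies*
$$\mathcal H^{|J|}(V_J)>0\quad\text{for every nonempty }J\subset I.\tag{4.2}$$
*In particular, $|I|\le\dim_HV$.*

*(ii) Suppose that $M$ balls of radius $\eta$ cover $V_{\{1,\dots,r\}}$, and let $\delta>0$. Then there is $v\in V$ with $\operatorname{dist}(v_i;N_i)\le2\delta$ for all $i$, and with $\operatorname{def}_i(v_i)\le2\delta$ for all but at most*
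$$\max\{\log_2M,\ 6Cr\eta/\delta\}$$
*indices $i\ge1$.*

**Proof.** Let $m(J)$ be the infimum of $\sum_l\eta_l^{|J|}$ over all countable covers of $V_J$ by balls of radii $\eta_l$. It vanishes if $\mathcal H^{|J|}(V_J)=0$.

Suppose that $\delta>0$ and a family $\mathcal J$ of nonempty subsets of $\{1,\dots,r\}$ satisfy
$$\sum_{J\in\mathcal J}(C/\delta)^{|J|}m(J)<1.\tag{4.3}$$
We claim that there are $(z^*,v)\in\mathcal W_\sigma$ and a set $I'\subset\{1,\dots,r\}$, having no subset in $\mathcal J$, such that
$$v_0\in N_0,\qquad\operatorname{dist}(v_i;N_i)\le2\delta\ \ (i\ge1),\qquad\operatorname{def}_i(v_i)\le2\delta\ \ (i\ge1,\ i\notin I').\tag{4.4}$$

Put $\varphi_i:=\|\cdot-\bar w_i\|+\iota_{D_i}$ and $A_i:=\partial\varphi_i(\bar w_i)\setminus\widehat\partial\varphi_i(\bar w_i)$. Choose $c_1,\dots,c_r$ independently and uniformly in the unit balls of $E_1,\dots,E_r$. For $J\in\mathcal J$, consider the event
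$$\text{there is }v\in V\text{ with }c_i+v_i/\delta\in A_i\text{ for all }i\in J.\tag{4.5}$$
If the projection of such a $v$ lies in a ball with center $a$ and radius $\eta_l$, then
$$\operatorname{dist}(c_i+a_i/\delta;A_i)\le\eta_l/\delta\quad\text{for all }i\in J.$$
By Lemma 2.3 and independence, this has probability at most $(C\eta_l/\delta)^{|J|}$. Summing over a cover and taking the infimum, we see that (4.5) has outer probability at most $(C/\delta)^{|J|}m(J)$. By (4.3), we can fix $c_1,\dots,c_r$ for which (4.5) fails for every $J\in\mathcal J$.

Apply Theorem 3.2 with
$$\rho(w):=\sum_{i=1}^r\|w_i-\bar w_i\|,\qquad c:=(0,c_1,\dots,c_r),\qquad t:=1/\delta.$$
Here $c\in\widehat\partial\varphi(\bar w)$ because $\rho(w)\ge\langle c,w-\bar w\rangle$. We obtain $(z^*,v)\in\mathcal W_\sigma$ with $v_0\in N_0$ and
$$c_i+v_i/\delta\in\partial\varphi_i(\bar w_i)\subset N_i+\mathbb B\quad(i\ge1).$$
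Thus $v\in V$ and $\operatorname{dist}(v_i;N_i)\le2\delta$.

Let $I':=\{i\ge1\mid c_i+v_i/\delta\in A_i\}$. By the choice of $c$, it has no subset in $\mathcal J$. For the other indices, $c_i+v_i/\delta\in\widehat\partial\varphi_i(\bar w_i)$. This implies $\langle c_i+v_i/\delta,e\rangle\le\|e\|$ for all $e\in T(\bar w_i;D_i)$, and so $\operatorname{def}_i(v_i)\le2\delta$. The claim is proved.

To prove (i), take $\mathcal J:=\{J\mid\mathcal H^{|J|}(V_J)=0\}$. Then (4.3) holds for every $\delta>0$. As $\delta\downarrow0$, the multipliers stay bounded by Theorem 3.2. Pass to a subsequence along which they converge and $I'$ is constant. By (4.4), the limit has $v\in N(\bar w;D)$ and $I\subset I'$. This gives (4.2), and $J=I$ gives the bound on $|I|$.

To prove (ii), let $j$ be the least integer greater than the stated maximum, and let $\mathcal J$ consist of all $j$-element sets. Then $m(J)\le M\eta^j$. Since $\binom rj\le(3r/j)^j$, the sum in (4.3) is at most
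$$M\Big(\frac{3Cr\eta}{j\delta}\Big)^j\le M2^{-j}<1.$$
Hence (4.4) holds with $|I'|\le j-1$. $\square$

Condition (4.2) has the form of Hall's marriage condition. For $J=\{i\}$ it shows that a block is regular whenever its weak multiplier is unique, regardless of the other blocks. This is a blockwise and nonpolyhedral counterpart of strong stationarity under partial linear independence [24].

Part (ii) can be informative even when $V$ has full dimension. For example, let $r\to\infty$ with the pairs $(D_i,\bar w_i)$ taken from a finite list. If the logarithm of the covering number is $o(r)$ for each fixed $\eta$, then for each $\delta$ the fraction of blocks with defect above $2\delta$ can be made to tend to zero.

**Corollary 4.2 (many followers with a surjective parameter Jacobian).** *Let $\bar u=(\bar x,\bar y)$ be locally $(f,\Theta)$-optimal subject to*
$$0\in q_i(x,y)+Q_i(y_i),\qquad i=1,\dots,r,$$
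*where $y=(y_1,\dots,y_r)$ and the $Q_i$ have closed semialgebraic graphs. Let $q$ be strictly differentiable at $\bar u$ with $\nabla_xq(\bar u)$ surjective. Let $f=h\circ g$, where $g$ maps into $\mathbb R^s$ and is strictly differentiable at $\bar u$, and $h$ is locally Lipschitzian. Then there are $z^*\in N(0;\Theta)\setminus\{0\}$, $p^*$ and $y^*$ with*
$$0\in\partial\langle z^*,f\rangle(\bar u)+\nabla q(\bar u)^*p^*+(0,y^*),\qquad y_i^*\in D^*Q_i(\bar y_i,\bar p_i)(p_i^*)\ \text{ for all }i,$$
*such that $(y_i^*,-p_i^*)\in\widehat N((\bar y_i,\bar p_i);\operatorname{gph}Q_i)$ for all but at most $s$ indices. If $f$ itself is strictly differentiable at $\bar u$, the bound $s$ can be replaced by $d-1$.*

**Proof.** Take $E_0=\{0\}$, $\Phi_i(u):=(y_i,-q_i(u))$ and $D_i:=\operatorname{gph}Q_i$. The derivative $\nabla\Phi(\bar u)$ is surjective, so (3.2) follows from the Lyusternik–Graves theorem. Take $\sigma=0$.

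Every weak multiplier satisfies
$$-\nabla\Phi(\bar u)^*v\in\partial\langle z^*,f\rangle(\bar u)\subset\nabla g(\bar u)^*\mathbb R^s.$$
Since $\nabla\Phi(\bar u)^*$ is injective, $\dim_HV\le s$. If $f$ is strictly differentiable, then $v$ depends linearly on $z^*$, and $\|z^*\|_1=1$. Hence $\dim_HV\le d-1$. Apply Theorem 4.1(i). $\square$

The corollary covers second-order cone and semidefinite blocks, as well as $Q_i=\partial\psi_i$ for continuous semialgebraic potentials, convex or not.

The next example realizes every linear pattern permitted by (4.2).

**Example 4.3 (sharpness).** *Let $\dim E_i\ge2$, and let $S$ be a subspace of $E_1\times\dots\times E_r$ whose projections satisfy $\dim S_J\ge|J|$ for all $J$. There are sets $D_i$, each a union of two rays, and a linear $f$ with $d=\dim S+1$ such that the following holds for $\Phi=\mathrm{id}$, $\Theta=\mathbb R^d_-$ and $\sigma=0$. The origin is optimal, the affine hull of $V$ is parallel to $S$, and every block is irregular for every $v\in V$.*

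**Proof.** Rado's theorem [21] states that finitely many finite sets of vectors have linearly independent representatives if any $j$ of the sets together have rank at least $j$. Apply it to the coordinate functionals of the blocks, restricted to $S$. We get unit vectors $e_i\in E_i$ such that $a\mapsto(\langle a_i,e_i\rangle)_i$ maps $S$ onto $\mathbb R^r$. Choose unit vectors $n_i\perp e_i$, and put $n:=(n_1,\dots,n_r)$.

Let $\Delta\subset S\cap\frac12\mathbb B$ be a simplex with vertices $a^1,\dots,a^d$ that is a neighborhood of $0$ in $S$. Its image under the above mapping contains a cube $[-\gamma,\gamma]^r$ with $\gamma>0$. Define
$$D_i:=\{\tau e_i+\tfrac\gamma2|\tau|n_i\mid\tau\in\mathbb R\},\qquad f_l(w):=-\langle n+a^l,w\rangle.$$
Given $w\in D$ with parameters $\tau_i$, pick $a\in\Delta$ with $\langle a_i,e_i\rangle=-\gamma\operatorname{sign}\tau_i$. Then
$$\langle n+a,w\rangle\le\sum_i\big(\tfrac34\gamma-\gamma\big)|\tau_i|\le0.$$
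Hence $\max_lf_l(w)\ge0$, and Definition 3.1 holds with $z_j=(1/j,\dots,1/j)$.

Here $V=n+\Delta$, so $\langle v_i,n_i\rangle\ge\frac12$ for all $v\in V$. On the other hand, every Fréchet normal $v_i$ to $D_i$ at $0$ has $\langle v_i,n_i\rangle\le0$. $\square$

Take $E_i=\mathbb R^2$ and let $S$ be a product of lines. The blocks are then complementarity constraints in suitable coordinates, and all $r=d-1$ of them are irregular. So the bound $\dim_HV$ is attained. Near every limiting multiplier the cone $N(0;D)$ has dimension $r$, whereas $\dim\widehat N(0;D)=2r$. Thus the order $k=r$ in Theorem 3.4 cannot be lowered either.

**Example 4.4 (semialgebraicity cannot be omitted).** *For every $s$ there is a problem with $2s$ closed blocks and two linear objectives in which $\dim_HV=1$, but every weak multiplier has at least $s$ irregular blocks.*

**Proof.** Let $\Phi=\mathrm{id}$, $\Theta=\mathbb R^2_-$, $\sigma=0$, and
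$$D_i:=\{0\}\cup\{4^{-j}\mid j\ge1,\ j\equiv i\bmod 2s\},\qquad f(w):=\sum_{i\le s}w_i(1,-2)+\sum_{i>s}w_i(-2,1).$$
The largest coordinate of a nonzero $w\in D$ is at least three times the sum of the others. Hence one component of $f(w)$ is positive, and the origin is optimal.

A weak multiplier has $v_i=2z_2^*-z_1^*$ for $i\le s$ and $v_i=2z_1^*-z_2^*$ for $i>s$. These two numbers add up to $1$, while $\widehat N(0;D_i)=\mathbb R_-$. $\square$

With $\sigma=1$, Theorem 4.1(i) gives $z^*\ne0$ as soon as the abnormal multipliers satisfying (4.2) are excluded. This can happen when the usual qualification conditions fail.

**Example 4.5 (normal form without calmness).** *Let $s>d$. Consider $u=(a,b,\tau)\in\mathbb R^{2s}\times\mathbb R^{2s}\times\mathbb R$ subject to*
$$\tau^2+\sum_{i\le s}a_i-\sum_{i>s}a_i=0,\qquad a_i\ge0,\quad b_i\ge0,\quad a_ib_i=0\quad(1\le i\le2s).$$
*At the origin, condition (1.2), calmness, asymptotic regularity and the Abadie condition all fail. Nevertheless, if the origin is locally $(f,\Theta)$-optimal for a strictly differentiable $f$ with values in $\mathbb R^d$ and any closed $\Theta\ni0$, then the multiplier rule holds with $z^*\ne0$.*

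**Proof.** Let $\Phi_0$ be the left side of the equation, with $D_0=\{0\}$. For $i\ge1$ let $\Phi_i(u)=(a_i,b_i)$, with $D_i$ the complementarity set. Then $\widehat N(0;D_i)=\mathbb R^2_-$, and $N_i$ is the union of $\mathbb R^2_-$ and the two axes.

The kernel of $\nabla\Phi(0)^*$ is the line given by
$$v_i=(-v_0,0)\ \ (1\le i\le s),\qquad v_i=(v_0,0)\ \ (i>s).$$
It lies in $N(0;D)$, so (1.2) fails. Each of its nonzero elements has exactly $s$ irregular blocks. The set $\mathcal W_1$ lies in the unit sphere of a space of dimension at most $d+1$. By Theorem 4.1(i), some multiplier has at most $d<s$ irregular blocks, and it must have $z^*\ne0$.

Near a feasible point with all $b_i>0$, the set $\Omega$ is given by $a=0$, $\tau=0$. Hence the $\tau$-axis lies in $N(0;\Omega)$, but not in the range of $\nabla\Phi(0)^*$. So the inclusion
$$N(0;\Omega)\subset\nabla\Phi(0)^*N(0;D)$$
is false. This inclusion underlies the proof in [17], and it follows from calmness and from asymptotic regularity [16].

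Finally, the direction $a=0$, $b=(1,\dots,1)$, $\tau=1$ satisfies the linearized constraints but is not tangent to $\Omega$. Thus the Abadie condition fails. $\square$

## 5 Refined Conditions for EPECs via Closed Preference Relations

Let $\prec$ be a nonreflexive relation on $\mathbb R^d$, with level sets $\mathcal L(z):=\{z'\mid z'\prec z\}$. Following [17, 19], we call it *closed* around $\bar z:=f(\bar u)$ if two properties hold:

- $z\in\operatorname{cl}\mathcal L(z)$ for all $z$ near $\bar z$;
- $\operatorname{cl}\mathcal L(z')\subset\mathcal L(z)$ whenever $z'\prec z$.

The point $\bar u$ is locally optimal if no feasible $u$ near $\bar u$ has $f(u)\prec\bar z$. The *extended normal cone* $\widetilde N$ consists of the limits of vectors in $\widehat N(\theta;\operatorname{cl}\mathcal L(z))$ as $(z,\theta)\to(\bar z,\bar z)$ with $\theta\in\operatorname{cl}\mathcal L(z)$.

The next result strengthens [17, Theorem 4.4] in the same way.

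**Theorem 5.1 (refined conditions for closed preferences).** *Theorems 3.2, 3.4 and 4.1 and Corollary 4.2 remain true when $(f,\Theta)$-optimality is replaced by local optimality for a closed preference, and $N(0;\Theta)$ is replaced by $\widetilde N$ in the statements and in the definition of $\mathcal W_\sigma$.*

**Proof.** It suffices to verify (S) for the closed cone $Z:=\widetilde N$. Choose $z_j\prec\bar z$ with $z_j\to\bar z$, and put $\Theta_j:=\operatorname{cl}\mathcal L(z_j)$. For large $j$ we have $z_j\in\Theta_j\subset\mathcal L(\bar z)$. Hence $\operatorname{dist}(\bar z;\Theta_j)\to0$, and $\Theta_j$ misses $f(\Omega\cap O)$ for a neighborhood $O$ of $\bar u$ that does not depend on $j$.

Let $\theta_j\to\bar z$ and $z_j^*\in N(\theta_j;\Theta_j)$. Then $z_j^*$ lies within $1/j$ of a Fréchet normal to $\Theta_j$ at a point within $1/j$ of $\theta_j$. So every cluster point of $\{z_j^*\}$ belongs to $\widetilde N$. $\square$

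We close with the limits of these results. Condition (a) of Theorem 3.4 depends on the objective through the number $k$. If $k$ is at least the dimension of the Fréchet normal cone, then $D_k^*Q=D^*Q$, and the additional information is confined to the shifted rule and, for separable constraints, to Theorem 4.1. Our results do not subsume the directional conditions of [10, 11, 15] or the multiplier rules under asymptotic regularity [16]. For nonpolyhedral fields that do not split into blocks, applying Theorem 3.4 requires computing the cones $N_k$, which we have not done here.
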